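# A $K^{3/5}$ regime for tabular RL under local differential privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $K$ episodes of a time-homogeneous MDP with $S$ states, $A$ actions and horizon $H$. Each trajectory is reported under $\epsilon$-local differential privacy (LDP), with $\epsilon\le 1$. For $S\ge5$ we prove a regret lower bound of order
$$H\min\Big\{K,\ \Big(\frac{S^2A}{\epsilon^2}\Big)^{2/5}K^{3/5},\ \frac{S\sqrt{A\min(A,H)K}}{\epsilon}\Big\},$$
valid even for sequentially interactive mechanisms. When $H\ge A^2$, a non-interactive mechanism attains all three terms up to logarithms and a power of $S$. It attains the last term for every $H$. With a fixed number of states and a long horizon, the minimax regret therefore grows first like $K$, then like $K^{3/5}$, and finally like $A\sqrt K$ rather than $\sqrt{AK}$. The matching upper bound rests on a fact about non-private MDPs: for $J\le\sqrt H$, some policy with $\tilde O(S^2J)$ actions per state loses only $\tilde O(S^2H/J^2)$.

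## 1 Introduction

A service that learns from its users by reinforcement learning (RL) collects their states, actions and rewards, all of which may be sensitive. Under local differential privacy, each user runs the proposed policy on their own device and returns only a randomized message. The decision-maker must improve its policy from these messages alone.

Richard [1] determined the cost of this constraint for contextual bandits. For $\epsilon\le1$ the minimax regret is $\tilde\Theta(\min\{K,S\sqrt{AK}/\epsilon\})$. For MDPs and large $K$, the same paper places it between $HS\sqrt{AK}/\epsilon$ and $\tilde O(H^2S^2\sqrt{AK}/\epsilon)$.

Earlier upper bounds were linear in $A$. The saving in [1] comes from sending deterministic policies, so that the estimate for a state-action pair only absorbs privacy noise in episodes whose policy can play that pair. In a bandit, a deterministic policy names one action per state. In an MDP it can name $\min(A,H)$ of them, because the best action depends on the time that remains.

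The decision-maker thus faces a choice that has no counterpart in bandits. A policy with many actions follows the clock closely but is measured poorly, and a policy with few actions has the opposite problem. We determine the regret that results from this trade-off.

**Our contributions.** Theorem 1 is the lower bound displayed in the abstract. It holds for every $K$ and for sequentially interactive mechanisms. Up to constants it is never below the lower bound of [1], and for large $K$ it is higher by a factor $\sqrt{\min(A,H)}$. Consequently, whatever its dependence on $S$, a $\sqrt K$ guarantee that is linear in $H$ must be linear in $A$, and one that keeps the factor $\sqrt A$ must pay $H^{3/2}$.

Theorem 2 shows that these limits can be reached. A non-interactive mechanism, which weights transitions by their effective resistance in the trajectory, has regret
$$\tilde O\Big(HS^2\sqrt{\min(S,H)\min(A,H)\,AK}\big/\epsilon\Big).$$
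Up to logarithms this never exceeds the upper bound of [1].

Theorem 3 constructs near-optimal policies with few actions. Corollary 1 combines the three theorems: for fixed $S\ge5$, all $H\ge A^2$, all $K$ and all $\epsilon\le1$, the minimax regret is
$$\tilde\Theta\Big(H\min\big\{K,\ (A/\epsilon^2)^{2/5}K^{3/5},\ A\sqrt K/\epsilon\big\}\Big).$$
The middle term applies throughout $A\le\epsilon^2K\le A^6$. We do not determine the optimal power of $S$.

## 2 Related Work

Garcelon et al. [2] introduced regret minimization in MDPs under LDP and obtained a private term $\tilde O(H^3S^2A\sqrt K/\epsilon)$. The bounds of [3, 4], for time-varying transitions, are also linear in $A$. We work in the model of [1], and our algorithm takes from it the deterministic policies and the binarized rewards.

The closest lower bound is due to Yang [5], who disproved the conjecture of [1] that private RL is only $H$ times harder than private contextual bandits. That bound is $\Omega(H^2S\sqrt K/\epsilon)$, for $A=2$, $S\ge CH^4$ and $K\ge CS^2H^{10}/\epsilon^2$. In that range it is larger than ours. Its hard instance is tailored to a mechanism fixed in advance, so it does not cover sequential interaction, and it requires many more states than steps. Theorem 1 needs only five states and shows that the conjecture fails for interactive mechanisms too. To our knowledge, no earlier bounds for this problem match in $H$, $A$, $K$ and $\epsilon$ simultaneously.

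Reaching one state at several times through a waiting state is an idea of Domingues et al. [6]. Yang [5] and Chen [7] use the remaining time as a context in time-homogeneous MDPs, and [7] does so with a device resembling a scoring rule. In both works one action serves many contexts. In our instance the clock instead divides the actions among the contexts. The change of measure follows [8], with an average over coordinates in the manner of [9].

Without privacy, the leading term of the minimax regret is $\tilde\Theta(H\sqrt{SAK})$ [10]. Work on horizon-free RL compares general policies with stationary ones [11, 12]. We need a finer comparison, with an additive loss that decays quadratically in the number of actions. Our algorithm also uses extended MDPs [13], a Gaussian form of the mean-estimation mechanism of [14], and effective resistances as importance weights, as in graph sparsification [15]. The potential in the proof of Lemma 1 is similar in spirit to the pairwise potential used for branching programs in [16].

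## 3 Episodic Tabular RL under LDP

**Notations.** The letters $c,C$ denote positive absolute constants that may change from line to line. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $L=\lceil\log_2(SAHK)\rceil$. Throughout, $A\ge2$, $H\ge4$ and $0<\epsilon\le1$.

**Values and regret.** An instance consists of a state space $\mathcal S$ of size $S$, a set of $A$ actions, transition laws $P(s,a)$, rewards in $[0,1]$ with means $r(s,a)$, and initial distributions $\rho^1,\dots,\rho^K$. All the laws are unknown. Transitions and rewards do not depend on the step, whereas policies are Markov and may depend on it. A deterministic policy *uses* the pair $x=(s,a)$ if it prescribes $a$ at $s$ at some step.

We index values by the number of steps that remain. With $Tf(s)=\max_a\{r(s,a)+P(s,a)\cdot f\}$, the optimal values are $V_0=0$ and $V_{t+1}=TV_t$. They satisfy $0\le V_{t+1}-V_t\le1$. The regret of the policies $\pi^1,\dots,\pi^K$ is
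$$\mathcal R=\mathbb E\sum_{k=1}^K\rho^k\cdot\big(V_H-V_H^{\pi^k}\big).$$

**Private interaction.** User $k$ runs $\pi^k$ and sends one draw from $Q^k(\cdot\mid\tau^k)$, where $\tau^k$ is the trajectory. The channel must satisfy $Q^k(Y\mid\tau)\le e^\epsilon Q^k(Y\mid\tau')$ for all events $Y$ and trajectories $\tau,\tau'$. The policy $\pi^k$ is chosen from the earlier messages.

The mechanism is *non-interactive* if all the $Q^k$ equal one channel chosen in advance. It is *sequentially interactive* if $Q^k$ may depend on the earlier messages. We write $\mathfrak R$ and $\mathfrak R^{\rm seq}$ for the corresponding minimax regrets, so that $\mathfrak R^{\rm seq}\le\mathfrak R$.

## 4 The Private Cost of Using Many Actions

### 4.1 Lower bound

**Theorem 1.** *For $S\ge5$ and every $K\ge1$,*
$$\mathfrak R^{\rm seq}\ \ge\ cH\min\Big\{K,\ \Big(\frac{S^2A}{\epsilon^2}\Big)^{2/5}K^{3/5},\ \frac{S\sqrt{A\min(A,H)K}}{\epsilon}\Big\}.$$
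*The hard instances have a fixed initial state and known deterministic rewards.*

*Proof sketch (full proof in Appendix A).* The user waits for a geometric time and then makes one decision, at one of $S-4$ states. The actions form $J$ groups, each tuned to one arrival time. Playing a group at distance $vH$ from its time costs about $Hv^2$. Within a group, one hidden action may be better by about $H\Delta$.

If $\Delta\lesssim J^{-2}$, the decision-maker can afford to play each group on only a fraction $O(1/J)$ of the arrival times. It then faces $\Theta(SJ)$ contexts with about $A/J$ actions each. Under LDP, the information about a pair is quadratic in the probability of playing it, so the better actions stay hidden when $\Delta\lesssim S\sqrt{AJ/K}/\epsilon$. Hence
$$\mathfrak R^{\rm seq}\ge cH\min\big\{K/J^2,\ S\sqrt{AJK}/\epsilon\big\}\quad\text{for every integer }1\le J\le\min(A,H)/2,\tag{1}$$
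and it remains to choose $J$. ∎

Without privacy this construction gains nothing, since the regret of a contextual bandit depends only on the product of the numbers of contexts and actions. The private bandit rate of [1] charges more for a context than for an action, and the clock converts actions into contexts.

### 4.2 Upper bound

A trajectory may contain $H$ transitions, and values may differ by $H$. Paying for both gives a factor $H^2$. We avoid this by observing that two states that are well connected within a trajectory must have close values, so the transitions between them can be counted coarsely.

**The mechanism.** Let $m=\min(S,H)$ and $\bar n=2^{\lceil\log_2H\rceil}$. The user replaces each reward by a Bernoulli variable with that mean. A step from a pair $x=(s,a)$ then has an *outcome* $y=(b,s')\in\{0,1\}\times\mathcal S$, whose law we call $p_x$. Let $N(x,y)$ count the steps with pair $x$ and outcome $y$.

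Write $S_1,\dots,S_{H+1}$ for the visited states. For each transition $s\to s'$ that occurs, set
$$\varrho(s,s')=\max\Big\{\frac1H,\ \sup_{\phi:\mathcal S\to\mathbb R}\frac{(\phi(s')-\phi(s))^2}{\sum_{h=1}^H(\phi(S_{h+1})-\phi(S_h))^2}\Big\},$$
with $0/0=0$. The supremum is the effective resistance between $s$ and $s'$ when each step is a unit resistor. For each *level* $n\in\{1,2,4,\dots,\bar n\}$, define
$$z(x,y,n)=\frac{N(x,y)}{n}\,\mathbf 1\{\varrho(s,s')\ge1/n\},$$
which is zero if $N(x,y)=0$. We will see that $\|z\|_2^2\le4m$.

The user draws a standard Gaussian vector $\zeta$ and a sign $\xi$ with conditional mean $\frac{\epsilon\|z\|_2}{6\sqrt m}\operatorname{sign}\langle\zeta,z\rangle$. The message is
$$\hat z=\frac{6\sqrt{\pi m/2}}{\epsilon}\,\xi\zeta .$$

**The algorithm.** The decision-maker builds confidence sets from the counts. It lowers the level used for $s\to s'$, and with it the noise, once it can certify that the two states are poorly connected. It then plans optimistically with a subset of the actions.

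A *pruning rule with loss $\Lambda$* takes an MDP on $\mathcal S$ with finite action sets and keeps a nonempty subset of the actions at each state, in such a way that $V_H$ drops by at most $\Lambda$ everywhere. A function $f$ has *drift at most one* under an action at $s$ if its expected value at the next state is at most $f(s)+1$.

**Algorithm 1** (episode $k$, given a pruning rule and a large absolute constant $C_0$).

1. Let $\mathcal K(x)$ be the set of earlier episodes whose policy uses $x$. Put
$$\hat N(x,y,n)=n\sum_{j\in\mathcal K(x)}\hat z^j(x,y,n),\qquad\beta^k(x)=\frac{C_0}{\epsilon}\sqrt{mL(1+|\mathcal K(x)|)}.$$
Initialize $n(s,s')=\bar n$ for all $s,s'$.
2. For $x=(s,a)$, let $\mathcal C(x)$ be the set of outcome laws $p$ for which some $D\ge0$ satisfies
$$\big|Dp(y)-\hat N(x,y,n(s,s'))\big|\le n(s,s')\,\beta^k(x)\quad\text{for all }y=(b,s').\tag{2}$$
If there is no such law, let $\mathcal C(x)$ be the whole simplex.
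3. Form the *extended MDP*. Its actions at $s$ are the pairs $(a,p)$ with $p$ a vertex of $\mathcal C(s,a)$, and such an action has outcome law $p$. Let $\delta(s,s')$ be the maximum of $|f(s)-f(s')|$ over the $f\in[0,H]^{\mathcal S}$ that have drift at most one under all extended actions. If $n(s,s')\delta(s,s')\ge18HL$ for some $s,s'$, halve that level and return to step 2.
4. Apply the pruning rule to the extended MDP. Also keep at most $S^3$ extended actions whose drift constraints alone give the same function $\delta$.
5. Compute a deterministic optimal policy for the extended actions that were kept. Send its action components as $\pi^k$.

These steps are well defined. The set $\mathcal C(x)$ is either the simplex or the normalization of a polytope of nonzero nonnegative vectors, so it is a polytope. Only levels of at least $18$ are halved, so the loop ends. Finally, $\delta$ is determined by $S^2$ linear programs in $S$ variables, and by duality each value is certified by at most $S$ constraints. We make no claim about running time.

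**Theorem 2.** *The mechanism is non-interactive and $\epsilon$-LDP. If the pruning rule has loss $\Lambda$ and every policy sent uses at most $B$ pairs, then on every instance*
$$\mathcal R\le K\Lambda+CL^{5/2}\,HS^{3/2}\,\frac{\sqrt{\min(S,H)\,ABK}}{\epsilon}.$$
*Without pruning, this holds with $\Lambda=0$ and $B=S\min(A,H)$.*

*Proof sketch (full proof in Appendix B).* Suppose a function with drift at most one separates $s$ from $s'$ by $\delta$. Then $\varrho(s,s')\gtrsim\delta/(HL)$ with high probability, under every policy. The levels chosen in step 3 therefore discard almost no counts. When the loop ends, the count error for $s\to s'$ times the value difference across that transition is $O(HL\beta^k(x))$. Summing these errors and using $\sum_x|\mathcal K(x)|\le BK$ gives the bound. ∎

## 5 Policies with Few Actions

Theorem 2 without pruning matches the last term of Theorem 1. To match the middle term we need a pruning rule whose loss decays like $J^{-2}$, as in (1). The next two statements involve no privacy. They apply to any time-homogeneous MDP with $S$ states, finite action sets and rewards in $[0,1]$.

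### 5.1 Regularity of the optimal values

Let $\bar V_0=0$ and $\bar V_{i+1}=(\bar V_i+T\bar V_i)/2$. These are the optimal values of the lazy MDP, which at each step does nothing with probability $1/2$. They are almost convex in the horizon.

**Lemma 1.** *For every $i\ge1$ and at every state,*
$$\bar V_{i+1}-2\bar V_i+\bar V_{i-1}\ge-4S/i.$$
*Moreover, $F_t=\bar V_{2t}$ satisfies $0\le F_{t+1}-F_t\le1$ and*
$$\max_{t\le H}\|V_t-F_t\|_\infty+\sum_{t=1}^{H-1}\|F_{t+1}-2F_t+F_{t-1}\|_\infty\le CS^2\log H.$$

*Proof sketch (full proof in Appendix C).* A negative second difference at horizon $i$ forces negative second differences at all shorter horizons, on average along the optimal chain. Now run two independent copies of that chain. Whenever they meet, a bounded potential drops in proportion to the second difference at the meeting state. With only $S$ states, they meet often. ∎

### 5.2 Pruning and the minimax regret

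**Theorem 3.** *For every real $J\in[1,\sqrt H]$, there is a pruning rule that keeps at most $CS^2J\log^2H$ actions per state and has loss $CS^2(H/J^2)\log^2H$.*

*Proof sketch (full proof in Appendix D).* We cut time into blocks. On each block, Carathéodory's theorem gives a few actions that reproduce several weighted averages of the rewards and transitions of an optimal policy. The value function of the pruned MDP, smoothed in time by a Gaussian kernel, then satisfies the Bellman inequality on average along that policy. By Lemma 1, the cost of smoothing is quadratic in the bandwidth. ∎

**Corollary 1.** *Let $S\ge5$, $J_*=(\epsilon^2K/A)^{1/5}$ and*
$$\Phi=H\min\Big\{K,\ (A/\epsilon^2)^{2/5}K^{3/5},\ \sqrt{A\min(A,H)K}/\epsilon\Big\}.$$
*Unless $\sqrt H<J_*<\min(A,H)$, we have*
$$c\,\Phi\le\mathfrak R^{\rm seq}\le\mathfrak R\le\tilde O(S^{7/2}\,\Phi).$$
*In particular, this holds for every $K$ when $H\ge A^2$.*

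*Proof.* The lower bound follows from Theorem 1. The three terms in the minimum equal $K$, $K/J_*^2$ and $K\sqrt{\min(A,H)}/J_*^{5/2}$.

If $J_*\le1$, the first term is the smallest, and $\mathcal R\le HK$ suffices. If $J_*\ge\min(A,H)$, the third is the smallest, and we apply Theorem 2 without pruning.

Otherwise the second term is the smallest and $1<J_*\le\sqrt H$. We prune by Theorem 3 with $J=J_*$. Counting the additional actions of step 4, we have $B=\tilde O(S^3J_*)$. Theorem 2 then gives
$$\mathcal R\le\tilde O\big(S^2HK/J_*^2+S^{7/2}H\sqrt{AJ_*K}/\epsilon\big),$$
and $\sqrt{AJ_*K}/\epsilon=K/J_*^2$. ∎

## 6 Conclusion and future work

For a fixed number of states and $H\ge A^2$, we have determined the high-privacy minimax regret up to logarithms. Sequential interaction does not change it. The $\sqrt A$ saving that deterministic policies bring in bandits fades as $K$ grows, because finer accuracy calls for policies with more actions.

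The main remaining question is the power of $S$. By [5], no non-interactive guarantee can be linear in both $H$ and $S$, but we do not know whether Theorem 1 is tight for interactive mechanisms and large $K$. Corollary 1 also leaves out the range $\sqrt H<J_*<\min(A,H)$. There the target accuracy is below one unit of reward per episode, and the comparison with the lazy MDP is too coarse.

## A Proof of Theorem 1

We use the following consequence of [14, Theorem 1]. If $Q$ is $\epsilon$-LDP and $P_1,P_2$ are input laws, then
$$D_{\rm KL}(P_1Q\,\|\,P_2Q)\le4(e^\epsilon-1)^2D_{\rm TV}(P_1,P_2)^2\le16\epsilon^2D_{\rm TV}(P_1,P_2)^2.\tag{3}$$
Fix an integer $1\le J\le\min(A,H)/2$ and a number $0<\Delta\le1/(5000J^2)$.

**The instances.** There are $n=S-4$ decision states, all with reward $0$. At the four other states the action has no effect.

- *Wait* is the initial state and pays $0$. With probability $1/H$ it moves to a uniform decision state, and otherwise it stays.
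- *Good* and *bad* are absorbing, and pay $1$ and $0$ respectively.
- *Fading* pays $1$. With probability $1/H$ it moves to *bad*, and otherwise it stays.

Put $q=1-1/H$. For $0\le t\le H-2$, the decision is made with $t$ further steps to come with probability
$$\nu(t)=q^{H-t-2}/H\in[1/(eH),\,1/H].$$
The value of *fading* over $t\ge1$ steps is $t\psi(t)$, where $\psi(t)=t^{-1}\sum_{i=0}^{t-1}q^i$. We have
$$\psi(t)-\psi(t+1)=\frac{1}{t(t+1)}\sum_{i=0}^{t-1}(q^i-q^t).$$
For $t\le H$, each $q^i-q^t$ lies between $(t-i)/(eH)$ and $(t-i)/H$. Therefore
$$\frac{|t-t'|}{2eH}\le|\psi(t)-\psi(t')|\le\frac{|t-t'|}{2H}\qquad(1\le t,t'\le H).\tag{4}$$

For $1\le j\le J$, let $t_j=\lfloor j(H-2)/J\rfloor$ and $\psi_j=\psi(t_j)$. Let $g=\lfloor(H-2)/J\rfloor$, so that $g\ge1$ and $H/(4J)\le g\le H/J$. The $t_j$ are at least $g$ apart, and every $t\in[0,H-2]$ is within $2g$ of one of them.

Split the actions into $J$ groups, and fix $A'=\lfloor A/J\rfloor\ge2$ candidates in each group. For a decision state $s$ and an index $j\ge J/2$, the *cell* $(s,j)$ is the set of pairs $(s,a)$ with $a$ a candidate of group $j$. There are at least $nJ/2$ cells, and their union $\mathcal X$ has size at least $nA/4$.

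An instance is given by a vector $\theta\in\{0,1\}^{\mathcal X}$ with at most one nonzero entry per cell. We put $\theta_x=0$ outside $\mathcal X$. At a decision state, a pair $x$ whose action is in group $j$ leads

- to *good* with probability $\frac12-\psi_j^2/8+\Delta\theta_x$,
- to *fading* with probability $\psi_j/4$,
- to *bad* otherwise.

With $t$ steps to come, the value of this pair is $v_j(t)+\Delta t\theta_x$, where $v_j(0)=0$ and
$$v_j(t)=t\Big(\frac12+\frac{\psi(t)^2-(\psi(t)-\psi_j)^2}{8}\Big).$$

**Two bounds on the loss of a policy.** Let $G_\theta(\pi)$ be the suboptimality of $\pi$ in instance $\theta$. Write $\pi(a\mid s,t)$ for its action probabilities at step $H-t$. Set $\lambda_j(t)=(\max_{j'}v_{j'}(t)-v_j(t))/H$. For $x=(s,a)$ in cell $(s,j)$, define
$$w(x)=\sum_t\nu(t)\pi(a\mid s,t),\qquad\ell(x)=\sum_t\nu(t)\pi(a\mid s,t)\lambda_j(t).$$
In every instance, $x$ is played with probability $w(x)/n$, and $\sum_xw(x)\le n$. Playing $x$ at time $t$ loses at least $H(\lambda_j(t)-\Delta)$. Thus
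$$G_\theta(\pi)\ge H\Big(\frac1n\sum_{x\in\mathcal X}\ell(x)-\Delta\Big).\tag{5}$$

For $j\ge J/2$, let $I_j$ be the set of integers in $[t_j-g/12,\,t_j]$. These sets are disjoint and have size at least $H/(48J)$. Since $t_j\ge jg\ge H/8$, their elements are at least $H/9$. For $t\in I_j$ and $j'\ne j$, inequality (4) gives $|\psi(t)-\psi_j|\le g/(24H)$ and $|\psi(t)-\psi_{j'}|\ge g/(6H)$. Hence
$$v_j(t)-v_{j'}(t)\ge\frac t8\cdot\frac{15g^2}{576H^2}\ge\Delta t.$$
So if $\theta_{(s,a)}=1$ in cell $(s,j)$, every action other than $a$ loses at least $\Delta t$ at state $s$ and time $t\in I_j$. Let $\bar\pi(x)$ be the average of $\pi(a\mid s,t)$ over $I_j$. We obtain
$$G_\theta(\pi)\ge\frac{cH\Delta}{nJ}\sum_{x\in\mathcal X}\theta_x\big(1-\bar\pi(x)\big).\tag{6}$$

**Lemma 2.** *For every policy and every $x\in\mathcal X$, we have $w(x)^2\le C\big(w(x)/J+J\ell(x)\big)$.*

*Proof.* Let $j$ be the group of $x$. If $t\ge1$ and $|t-t_j|\ge8g$, then (4) gives
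$$\lambda_j(t)\ge\frac{t}{8H}\Big(\frac{(t-t_j)^2}{4e^2H^2}-\frac{g^2}{H^2}\Big)\ge\frac{t(t-t_j)^2}{512H^3}.$$
Since $t_j\ge H/8$, one of $t$ and $|t-t_j|$ is at least $H/16$. For $0<u\le1$, the inequality $\lambda_j(t)\le u^2$ therefore forces one of $|t-t_j|<8g$, $|t-t_j|\le CuH$ and $t\le Cu^2H$. So it holds for at most $C_1H(1/J+u)$ values of $t$, where $C_1\ge1$ is absolute. It follows that
$$w(x)\le C_1(1/J+u)+\ell(x)/u^2.$$
If $w(x)\le4C_1/J$, the lemma is immediate. Otherwise take $u=w(x)/(4C_1)$. This gives $w(x)^3\le32C_1^2\ell(x)$, and hence $w(x)^2\le8C_1J\ell(x)$. ∎

**Change of measure.** Draw $\theta$ independently across cells. A cell is empty with probability $1/2$, and otherwise has a single nonzero entry at a uniform position. To bound the Bayes regret $R$, we may fix the internal randomness of the algorithm. We claim that $R\ge cHK\Delta$ for
$$\Delta=c_0\min\big\{J^{-2},\ n\sqrt{AJ/K}/\epsilon\big\},$$
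where $c_0\le1/5000$ is a small absolute constant.

We may assume $R\le HK\Delta$. Using a superscript $k$ for the quantities attached to $\pi^k$, inequality (5) gives $\mathbb E\sum_{k,x}\ell^k(x)\le2nK\Delta$. By Lemma 2 and $\Delta\le J^{-2}$,
$$\mathbb E\sum_{k}\sum_{x\in\mathcal X}w^k(x)^2\le CnK/J.\tag{7}$$

Let $\mathbb P_\theta$ be the law of the $K$ messages. Let $\mathbb E^x$ denote expectation conditional on the cell of $x$ being empty, and set $\kappa_x=\mathbb E^xD_{\rm KL}(\mathbb P_\theta\,\|\,\mathbb P_{\theta+e_x})$.

Given the earlier messages, the instances $\theta$ and $\theta+e_x$ share the policy and the channel of episode $k$. Their trajectory laws are at total variation distance $\Delta w^k(x)/n$. By the chain rule and (3),
$$\kappa_x\le\frac{16\epsilon^2\Delta^2}{n^2}\,\mathbb E^x\sum_kw^k(x)^2\le\frac{32\epsilon^2\Delta^2}{n^2}\,\mathbb E\sum_kw^k(x)^2.$$
By (7), the average of $\kappa_x$ over $\mathcal X$ is at most $C\epsilon^2\Delta^2K/(n^2AJ)$. This is at most $1/8$ when $c_0$ is small.

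Let $f_x=K^{-1}\sum_k\bar\pi^k(x)\in[0,1]$, which is a function of the messages. The law of $\theta$ given $\theta_x=1$ is that of $\theta+e_x$ under $\mathbb E^x$. Pinsker's and Jensen's inequalities therefore give
$$\mathbb E[\theta_x(1-f_x)]\ge\frac1{2A'}\Big(1-\mathbb E^xf_x-\sqrt{\kappa_x/2}\Big).$$
Within a cell, $\mathbb E^x$ does not depend on $x$, and the $f_x$ sum to at most one. So the bracket has average at least $1-1/A'-1/4\ge1/4$ over $\mathcal X$. Since $|\mathcal X|/A'\ge nJ/2$, inequality (6) yields $R\ge cHK\Delta$. As $n\ge S/5$, this proves (1).

**Choice of $J$.** Let $J_0=(\epsilon^2K/(S^2A))^{1/5}$, the value at which the two terms of (1) agree. If $J_0<1$, take $J=1$ to get $cHK$. Otherwise take $J=\lfloor\min\{J_0,A/2,H/2\}\rfloor$. The second term of (1) is then the smaller one, and it is at least a constant times the minimum of the last two terms in the theorem. ∎

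## B Proof of Theorem 2

**Privacy and unbiasedness.** Consider the $H\times S$ matrix with rows $e_{S_{h+1}}-e_{S_h}$. The supremum in the definition of $\varrho(S_h,S_{h+1})$ is the $h$-th diagonal entry of the orthogonal projector onto its column space. These entries sum to the rank, so
$$\sum_h\varrho(S_h,S_{h+1})\le m+1\le2m.$$
A transition that occurs $j$ times has $\varrho\le1/j$, so every entry of $z$ lies in $[0,1]$. Also $\sum_nz(x,y,n)\le2N(x,y)\varrho(s,s')$. Thus $\|z\|_2^2\le\|z\|_1\le4m$.

Given $z$, the density of $\xi\zeta$ relative to the standard Gaussian law is
$$1+\frac{\epsilon\|z\|_2}{6\sqrt m}\operatorname{sign}\langle\cdot,z\rangle\ \in\ [1-\epsilon/3,\ 1+\epsilon/3].$$
Averaging over the binarized rewards preserves these bounds, and their ratio is at most $e^\epsilon$. This proves privacy. The identity $\mathbb E[\zeta\operatorname{sign}\langle\zeta,z\rangle]=\sqrt{2/\pi}\,z/\|z\|_2$, valid for $z\ne0$, gives $\mathbb E[\hat z\mid z]=z$.

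**Safe levels.** Call $n$ *safe* for $(s,s')$ if, under every policy and initial state, the probability that $s\to s'$ occurs with $\varrho(s,s')<1/n$ is at most $1/(HK)$. Safety depends only on the true MDP, and $\bar n$ is always safe.

**Lemma 3.** *Suppose $f\in[0,H]^{\mathcal S}$ has drift at most one under every action of the true MDP. If $n|f(s)-f(s')|\ge9HL$, then $n$ is safe for $(s,s')$.*

*Proof.* Let $[u_0,u_0+\delta]$ be the interval with endpoints $f(s)$ and $f(s')$, and let $\Pi$ be the projection of $\mathbb R$ onto it. Let $\Psi$ be a function with derivative $\Psi'(u)=1-(\Pi(u)-u_0)/\delta\in[0,1]$. For all $u,v$,
$$\Psi(u)+\Psi'(u)(v-u)-\Psi(v)=\frac1\delta\int_u^v\big(\Pi(w)-\Pi(u)\big)\,dw\ge\frac{(\Pi(v)-\Pi(u))^2}{2\delta}.$$
Put $\phi=\Pi\circ f$ and $\eta_h=(\phi(S_{h+1})-\phi(S_h))^2\le H\delta$. Apply the inequality with $u=f(S_h)$ and $v=f(S_{h+1})$, and sum from any step onwards. The terms in $\Psi$ telescope to at most $H$, and each linear term has conditional mean at most one. So, given any past, the remaining $\eta_h$ have expected sum at most $4H\delta$.

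Cut the trajectory into segments, ending each as soon as its sum of $\eta_h$ reaches $8H\delta$. Every segment has sum at most $9H\delta$. By Markov's inequality, each is completed with conditional probability at most $1/2$. Therefore $\sum_h\eta_h\le9LH\delta$ with probability at least $1-2^{-L}\ge1-1/(HK)$. On this event, the test function $\phi$ gives $\varrho(s,s')\ge\delta/(9LH)\ge1/n$. ∎

**Confidence sets.** Let $d^k(x)$ be the expected number of visits to $x$ in episode $k$ given the earlier messages, and let $D^k(x)=\sum_{j<k}d^j(x)$. Note that $d^j(x)=0$ if $\pi^j$ does not use $x$.

Each coordinate of $\xi\zeta$ has the absolute value of a standard Gaussian. Given the past, each centered coordinate of $\hat z^j$ is therefore sub-Gaussian with variance proxy $Cm/\epsilon^2$. Whether $\pi^j$ uses $x$ is determined by the past. Apply Azuma's inequality to the first $i$ episodes that use $x$, and take a union bound over $i\le K$ and all coordinates. For $C_0$ large, with probability at least $1-1/K$,
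$$\Big|\sum_{j\in\mathcal K(x)}\big(\hat z^j-\mathbb E[z^j\mid\text{past}]\big)(x,y,n)\Big|\le\frac{\beta^k(x)}2\quad\text{for all }k,x,y,n.$$
We work on this event. Its complement contributes at most $H$ to the regret.

If $n$ is safe for $(s,s')$, then $n\,\mathbb E[z^j(x,y,n)\mid\text{past}]$ is within $1/K$ of $d^j(x)p_x(y)$. We also have $\beta^k(x)\ge2$. So whenever all current levels are safe, $p_x$ satisfies (2) with $D=D^k(x)$.

In that case $p_x$ is a convex combination of the vertices of $\mathcal C(x)$. Every $f$ that is feasible in step 3 then has drift at most one in the true MDP, and by Lemma 3 the halved level is safe too. By induction, all levels remain safe, and $p_x\in\mathcal C(x)$ when the loop ends.

**Error of one step.** Let $U_t$ be the optimal values computed in step 5. The Bellman operator of the full extended MDP dominates the true one, so $U_H\ge V_H-\Lambda$.

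Since $U_{t+1}\le U_t+1$, the function $U_t$ has drift at most one under every action that was kept. The additional actions of step 4 then ensure $|U_t(s)-U_t(s')|\le\delta(s,s')$.

Suppose the policy chooses $(a,\tilde p)$ at $s$ when $t+1$ steps remain. Put $x=(s,a)$ and
$$g(b,s')=b+U_t(s')-U_{t+1}(s).$$
Then $\tilde p\cdot g=0$, $|g|\le H$ and $|g(b,s')|\le\delta(s,s')+1$. Because the loop has ended and $\bar n\le2H$, we have $n(s,s')|g(b,s')|\le20HL$. Let $\tilde D$ be a value of $D$ for which $\tilde p$ satisfies (2). Summing over the $2S$ outcomes gives
$$D^k(x)\,|p_x\cdot g|=\big|(D^k(x)p_x-\tilde D\tilde p)\cdot g\big|\le80SHL\,\beta^k(x).$$
Hence $|p_x\cdot g|\le81SHL\beta^k(x)/(1+D^k(x))$.

The difference $U_H-V_H^{\pi^k}$ is the expected sum of the terms $-p_x\cdot g$ along the true trajectory. Therefore
$$\rho^k\cdot(V_H-V_H^{\pi^k})\le\Lambda+81SHL\sum_x\beta^K(x)\frac{d^k(x)}{1+D^k(x)}.\tag{8}$$

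**Summation.** If $d^k(x)>1+D^k(x)$, then $1+D^k(x)$ at least doubles in episode $k$. At most $SAL$ episodes have such a pair $x$, and we charge $H$ for each.

Over the other episodes, the inequality $u\le\log_2(1+u)$ on $[0,1]$ gives
$$\sum_k\frac{d^k(x)}{1+D^k(x)}\le\log_2(1+HK)\le L.$$
By the Cauchy–Schwarz inequality and $\sum_x|\mathcal K(x)|\le BK$,
$$\sum_x\beta^K(x)\le\frac{C_0}\epsilon\sqrt{mL\cdot SA(SA+BK)}.$$
Summing (8) now yields
$$\mathcal R\le K\Lambda+H+HSAL+\frac{CSHL^{5/2}}{\epsilon}\sqrt{mSA(SA+BK)}.$$
This proves the theorem when $BK\ge SA$. Otherwise $K<SA$, and $\mathcal R\le HK\le H\sqrt{SAK}$ is enough. ∎

## C Proof of Lemma 1

Put $D_i=\bar V_{i+1}-\bar V_i$ and $E_i=D_i-D_{i-1}$. The operator $(I+T)/2$ is monotone and commutes with adding constants. Hence $0\le D_i\le1/2$ for all $i$, by induction from $i=0$.

Let $P_i$ be the lazy transition matrix of a decision rule that is greedy for $\bar V_i$. Its diagonal entries are at least $1/2$. For every $j$,
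$$\bar V_{j+1}-\bar V_{i+1}\ge P_i(\bar V_j-\bar V_i).$$
Taking $j=i+1$, and then adding the case $j=i-1$, we get
$$D_{i+1}\ge P_iD_i\quad(i\ge0),\qquad E_{i+1}\ge P_iE_i\quad(i\ge1).\tag{9}$$

Let $E_i^-=\max(-E_i,0)$ and $\gamma_i=\max_sE_i^-(s)$. Suppose for contradiction that $t$ is the first index with $\gamma_t>4S/t$. Start a chain at a state $X_t$ where $E_t=-\gamma_t$, and draw $X_i\sim P_i(X_{i+1},\cdot)$ for $i=t-1,\dots,0$. Let $\mu_i$ be the law of $X_i$, and set
$$e_i=\sum_s\mu_i(s)^2|E_i(s)|.$$

**A lower bound on $e_i$.** By (9), $\gamma_t\le\mu_i\cdot E_i^-$ for $1\le i\le t$. In particular $\gamma_i>0$. The Cauchy–Schwarz inequality gives
$$\gamma_t^2\le\Big(\sum_sE_i^-(s)\Big)\Big(\sum_s\mu_i(s)^2E_i^-(s)\Big)\le S\gamma_ie_i.\tag{10}$$

**An upper bound on $\sum_ie_i$.** Let $X'$ be an independent copy of the chain, and put
$$Z_i=\min\{D_i(X_i),D_i(X_i')\}\in[0,1/2].$$
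Condition on $(X_{i+1},X'_{i+1})$. By concavity of the minimum and (9), the conditional mean of $Z_i$ is at most $Z_{i+1}$.

If both chains are at the same state $s$, more is true. Let $v=P_iD_i(s)\le D_{i+1}(s)$. The second chain stays at $s$ with probability at least $1/2$, so the conditional mean of $Z_i$ is
$$v-\tfrac12\mathbb E|D_i(X_i)-D_i(X_i')|\ \le\ v-\tfrac14|v-D_i(s)|\ \le\ D_{i+1}(s)-\tfrac14|E_{i+1}(s)|.$$
The last step uses that the middle expression increases with $v$. The chains are both at $s$ with probability $\mu_{i+1}(s)^2$. Therefore $\mathbb EZ_i\le\mathbb EZ_{i+1}-e_{i+1}/4$, and summing gives $\sum_{i=1}^te_i\le2$.

Combining this with (10) and the minimality of $t$, we find
$$2S\ \ge\ \gamma_t^2\sum_{i=1}^t\frac1{\gamma_i}\ \ge\ \gamma_t+\gamma_t^2\,\frac{t(t-1)}{8S}\ >\ \frac{4S}t+\frac{2S(t-1)}t\ >\ 2S.$$
This contradiction proves the first claim.

**Comparison with the original MDP.** At each state,
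$$\sum_{i=1}^{2H}|E_i|=D_{2H}-D_0+2\sum_{i=1}^{2H}E_i^-\le CS\log H.$$
Summing over states gives $\Gamma_0:=\sum_{i=1}^{2H}\|E_i\|_\infty\le CS^2\log H$.

We have $TF_t=2\bar V_{2t+1}-\bar V_{2t}=F_{t+1}-E_{2t+1}$. Since $T$ is nonexpansive in the supremum norm, $\|V_t-F_t\|_\infty\le\Gamma_0$ for $t\le H$. Moreover,
$$F_{t+1}-2F_t+F_{t-1}=E_{2t+1}+2E_{2t}+E_{2t-1},$$
so the norms of these second differences sum to at most $2\Gamma_0$. Finally, $F_{t+1}-F_t=D_{2t}+D_{2t+1}\in[0,1]$. ∎

## D Proof of Theorem 3

Let $M=\lceil\log_2H\rceil$ and $\sigma=\sqrt H/J\ge1$.

**Time scales.** For $0\le j\le M$ and $0\le t\le H$, define
$$\chi_j(t)=\min\big\{1,\ 2^{-j}(1+\min(t,H-t))\big\},\qquad\omega_j=\chi_j-\chi_{j+1},$$
with $\chi_{M+1}=0$. These weights have three properties.

1. They are nonnegative, and $\sum_j\omega_j(t)=1$.
2. The numbers $\omega_j(0)$, $\omega_j(H)$ and $|\omega_j(t)-\omega_j(t-1)|$ are at most $2^{1-j}$.
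3. We have $\omega_j(t)=0$ unless $\min(t,H-t)<2^{j+1}$.

Let $\ell_j=\lceil\sigma2^{j/2}\rceil$, and let $g_j$ be the probability distribution on $\mathbb Z$ proportional to $\exp(-i^2/(2\ell_j^2))$. It is symmetric, and comparison with an integral gives $\sum_ig_j(i)e^{|i|/\ell_j}\le C$. In particular, its variance is at most $C\ell_j^2$.

For each $j$, partition the times $0\le t\le H-1$ with $\min(t,H-t)<2^{j+1}$ into blocks of at most $\ell_j$ consecutive integers. This takes at most $2\lceil2^{j+1}/\ell_j\rceil\le8J$ blocks. In a block $I$ with first element $t_I$, write $\tau_t=(t-t_I)/\ell_j\in[0,1)$.

**The actions to keep.** Fix a deterministic optimal policy, and let $a_t(s)$ be its action at $s$ when $t+1$ steps remain. For an initial state $s_0$, let $X_t$ be the state under this policy when $t$ steps remain, so that $X_H=s_0$. Let $\mu_t$ be the law of $X_{t+1}$.

For each initial state $s_0$, state $s$, scale $j$, block $I$ of that scale, and integer $0\le i\le2M$, consider the two weight functions on $I$
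$$w(t)=\omega_j(t)\mu_t(s)e^{-\tau_t^2/2}\tau_t^i\quad\text{and}\quad w(t)=\omega_j(t)\mu_t(s)e^{-\tau_t^2/2}(1-\tau_t)^i.\tag{11}$$
Associate with each action the vector $v(s,a)=(r(s,a),P(s,a))\in\mathbb R^{S+1}$. By Carathéodory's theorem for cones, $\sum_{t\in I}w(t)v(s,a_t(s))$ is a nonnegative combination of the vectors of at most $S+1$ actions at $s$.

We keep all these actions, together with one arbitrary action at each state. The number kept per state is at most
$$1+S\cdot8J(M+1)\cdot2(2M+1)\cdot(S+1)\le CS^2J\log^2H.$$

**An averaged Bellman inequality.** Let $U_0,\dots,U_H$ be the optimal values of the pruned MDP. Extend them to all integers by $U_u=u$ for $u<0$ and $U_u=U_H+u-H$ for $u>H$. Define
$$b_u(s,a)=r(s,a)+\sum_{s'}P(s,a)(s')\big(U_u(s')-U_{u+1}(s)\big).$$
This is a linear function of $v(s,a)$, and it is at most $H+1$. For a kept action it is at most $0$, for every $u\in\mathbb Z$. For $u\ge H$, this is because one more Bellman step raises $U_H$ by at most one. Consequently, every weight function in (11) satisfies
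$$\sum_{t\in I}w(t)\,b_u(s,a_t(s))\le0\qquad\text{for all }u\in\mathbb Z.\tag{12}$$

Fix $s_0$ and put
$$\Sigma=\sum_{j=0}^M\sum_{t=0}^{H-1}\sum_{s}\sum_{u\in\mathbb Z}\omega_j(t)\,\mu_t(s)\,g_j(u-t)\,b_u(s,a_t(s)).$$
We claim that $\Sigma\le C$.

Fix $j$, $s$, $u$ and a block $I$, and let $\alpha=(u-t_I)/\ell_j$. Up to a positive factor that does not depend on $t\in I$, the weight $g_j(u-t)$ equals
$$e^{-\tau_t^2/2}e^{\alpha\tau_t}\quad\text{if }\alpha\ge0,\qquad e^{-\tau_t^2/2}e^{|\alpha|(1-\tau_t)}\quad\text{if }\alpha<0.$$
Expand the last exponential as a power series. All its coefficients are nonnegative, so by (12) the terms of degree at most $2M$ contribute at most $0$.

For $y\ge0$ we have $\sum_{i>2M}y^i/i!\le2^{-2M}e^{2y}$. The remaining terms thus form a fraction of at most $H^{-2}e^{|\alpha|}$ of the weight $g_j(u-t)$. Since $|\alpha|\le1+|u-t|/\ell_j$,
$$\Sigma\le\frac{H+1}{H^2}\sum_{j,t,s}\omega_j(t)\mu_t(s)\sum_ug_j(u-t)e^{1+|u-t|/\ell_j}\le C.$$

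**The cost of smoothing.** Put
$$U^j_t=\sum_ug_j(u-t)U_u,\qquad\eta^j_t=\mathbb E\big[(U_t^j-U_t)(X_t)\big].$$
Summing over $u$ and $s$ in the definition of $\Sigma$, and then telescoping, we get
$$\begin{aligned}\Sigma&=\sum_{j}\sum_{t=0}^{H-1}\omega_j(t)\,\mathbb E\big[r(X_{t+1},a_t(X_{t+1}))+U^j_t(X_t)-U^j_{t+1}(X_{t+1})\big]\\&=V_H(s_0)-U_H(s_0)+\sum_j\sum_{t=0}^{H-1}\omega_j(t)\big(\eta^j_t-\eta^j_{t+1}\big).\end{aligned}\tag{13}$$

Apply Lemma 1 to the pruned MDP. Extend the resulting sequence $F_t$ outside $[0,H]$ with slope one, as we did for $U_t$. This adds two second differences, each of norm at most one. So for some $\Gamma\le CS^2\log H$,
$$\sup_{t\in\mathbb Z}\|U_t-F_t\|_\infty\le\Gamma,\qquad\sum_{t\in\mathbb Z}\|F''_t\|_\infty\le\Gamma,$$
where $F''_t=F_{t+1}-2F_t+F_{t-1}$.

For $i\ge1$ we have
$$F_{t+i}+F_{t-i}-2F_t=\sum_{|i'|<i}(i-|i'|)F''_{t+i'},$$
and these coefficients sum to $i^2$. Define $F^j_t$ from $F$ as $U^j_t$ was defined from $U$. Since $g_j$ is symmetric,
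$$\sum_{t\in\mathbb Z}\|F^j_t-F_t\|_\infty\le C\ell_j^2\Gamma.$$
We also have $|\eta_t^j|\le2\Gamma+\|F_t^j-F_t\|_\infty$.

Now sum by parts in $t$ in the last term of (13). By properties 2 and 3, each $\eta^j_t$ receives a coefficient of size $O(2^{-j})$, and only $O(2^j)$ coefficients are nonzero. Thus
$$\Big|\sum_{t=0}^{H-1}\omega_j(t)(\eta^j_t-\eta^j_{t+1})\Big|\le C2^{-j}\big(2^j+\ell_j^2\big)\Gamma\le C\sigma^2\Gamma.$$
Together with (13) and $\Sigma\le C$, this gives, for every $s_0$,
$$V_H(s_0)-U_H(s_0)\le C+C(M+1)\sigma^2\Gamma\le CS^2\,\frac{H}{J^2}\,\log^2H.\qquad∎$$
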